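\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Assumption}{Assumption}[section]

\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\re}{Re}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\Sc{\mathcal{S}}
\def\Mc{\mathcal{M}}
\def\Nc{\mathcal{N}}
\def\Rc{\mathcal{R}}
\def\Bc{\mathcal{B}}
\def\eps{\varepsilon}

\title{Chattering Equilibria for Time-Inconsistent Markov Decision Processes}
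\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks whether the randomization in a relaxed equilibrium of a time-inconsistent Markov decision process can be replaced by fast deterministic switching that is itself an exact equilibrium. We work in continuous time, with finitely many states and actions and smooth discounting, and we require the approximation to be uniform in time. Consider a stationary equilibrium that mixes two actions at one state (or at several well-separated states), leaves no optimal action unused, and induces a single recurrent class. We attach two explicit numbers to each randomizing state. When they are nonzero, the equilibrium is a limit of deterministic time-dependent equilibria if and only if all of them are negative. The deterministic equilibria we construct switch at an exponentially growing frequency, whose rate we identify. For approximation by deterministic equilibria of discrete-time models, we give a sufficient condition and a necessary one. For every smooth, integrable, log-convex and non-exponential discount function, there are three-state models in which switching replaces the unique stationary equilibrium, and others in which both kinds of approximation fail. In the two-state example of Bayraktar, Huang, Wang and Zhou, no deterministic Markov equilibrium exists even if it may depend on time, and yet the deterministic discrete-time equilibria converge to the randomized one.
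\end{abstract}

\textbf{Keywords:} time inconsistency, relaxed equilibria, chattering lemma, purification, relay feedback

\section{Introduction}
In optimal control, a relaxed control need not be read as a lottery. By the chattering lemma (see e.g., Warga \cite{Warga}), it is a limit of deterministic controls that switch quickly among actions, and its probabilities are the fractions of time spent on them.

Relaxed controls are now also a main tool under non-exponential discounting, where, following Strotz \cite{Strotz}, one solves a game among the agent's successive selves. For controlled Markov chains, Huang and Zhou \cite{HZ21} obtain a stationary \emph{standard} (i.e., deterministic) equilibrium under convexity conditions. Bayraktar, Huang, Wang and Zhou \cite{BHWZ} drop these conditions for Markov decision processes (MDPs) and obtain a stationary \emph{relaxed} equilibrium. They also give a continuous-time example with no stationary standard equilibrium, and prove that discrete-time equilibria converge along subsequences to continuous-time ones. The existence theory has since been extended to countable state spaces (Cao and Wang \cite{CW}), diffusions (Wang, Yu, Zhang and Zhou \cite{WYZZ}) and mean field games (Wang and Zhou \cite{WZ}).

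This raises the question of whether there is a chattering lemma for equilibria: \emph{is a relaxed equilibrium a limit of standard equilibria that switch quickly in time?} Periodic switching always yields an approximate equilibrium. An exact one is much harder to sustain, because the switching of the later selves must itself generate the incentive for each earlier self to switch at the right moment.

We answer the question for finite MDPs with smooth discounting, and for the stationary equilibria $\pi^*$ described in Assumption~\ref{as:pi}. Such a $\pi^*$ mixes two actions at one state, or at several well-separated states, leaves no optimal action unused, and has one recurrent class. Let $K(s)$ measure how a change of action $s$ units of time ahead affects today's incentives. Indifference forces $K(0)=0$. At a randomizing state $i$, we set $A_i:=K_{ii}'(0)$ and $B_i:=K_{ii}''(0)$, and suppose that both are nonzero. The table shows whether $\pi^*$ is a limit, uniformly in time, of standard equilibria; $\widehat K$ is the Laplace transform of $K$.
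\begin{center}
\begin{tabular}{l|c|c}
 & in continuous time & in discrete time, as the step vanishes\\ \hline
some $A_i>0$ & no & no\\
all $A_i<0$, all $B_i>0$ & no & yes, if $\det\widehat K(z)\ne0$ for $\re z\ge0$\\
all $A_i<0$, the $B_i$ differ in sign & no & left open\\
all $A_i<0$, all $B_i<0$ & yes & left open
\end{tabular}
\end{center}
The continuous-time column is a necessary and sufficient condition (Theorem~\ref{thm:main}). In its last row, we construct standard equilibria that switch $\exp\big((\frac{B_i}{3A_i}+o(1))t\big)$ times at state $i$ by date $t$. The positive entry for discrete time rests on a general fact that does not need Assumption~\ref{as:pi}: a stationary equilibrium that is isolated among time-dependent equilibria is a limit of standard discrete-time equilibria (Theorem~\ref{thm:isolated}).

These cases occur in small models. With two states, one of them randomizing, and a mixture of exponential discount functions, chattering in continuous time is impossible in all nondegenerate cases. The discrete-time approximation then works exactly when the agent randomizes in the state with the lower reward (Proposition~\ref{prop:two}). The example of \cite{BHWZ} has no standard Markov equilibrium at all, stationary or not (Proposition~\ref{prop:example}). With three states, the first and last rows of the table both occur for every smooth, integrable, log-convex and non-exponential discount function, in models whose only stationary equilibrium is randomized (Proposition~\ref{prop:three}).

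Earlier ways of removing randomization rely on concavity \cite[Section 4]{BHWZ} or on atomless transitions (Ja\'skiewicz and Nowak \cite{JN}). In discrete time, it is also known that dependence on time can restore deterministic equilibria; see \cite{JN}, Nutz and Zhang \cite{NZ}, and the procrastination cycles of O'Donoghue and Rabin \cite{OR}. Those results do not place the deterministic equilibria near a given relaxed one. On time discretization, Dong, Wang and Zhou \cite{DWZ} bound the incentive to deviate from a stationary discrete-time equilibrium, and Desmettre \cite{Des} constructs discrete equilibria near a given one for diffusions with strongly concave Hamiltonians. We know of no earlier result on approximating a randomized equilibrium by exact, rapidly switching ones.

Our method comes from the theory of relay feedback. Since $K(0)=0$, the equilibrium condition, read backward in time, is a relay system of relative degree two, and $\pi^*$ lies on a second-order sliding mode. For finite-dimensional linear relay systems, the role of the two signs and of the zeros of the transfer function goes back to Anosov \cite{Anosov}. Fast switching and its exponential envelope, including the factor $1/3$, are analyzed in \cite{JRA,JBA}. Lemma~\ref{lm:relay} adapts that analysis. What we add is the reduction of the game, which is a nonlinear Volterra inclusion with infinite memory, to planar relay systems, and a construction of infinite-horizon solutions that needs no condition on the zeros of $\widehat K$. A Volterra response operator also appears in Wu \cite{Wu}, in the study of entropy-regularized equilibria.

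Section~\ref{sec:setup} introduces time-dependent equilibria. Sections~\ref{sec:cts} and \ref{sec:discrete} treat approximation in continuous and discrete time, respectively, and Section~\ref{sec:discussion} applies the results to models with two and three states. Longer proofs are in the appendix.

\section{Time-Dependent Equilibria}\label{sec:setup}
Let $\Sc=\{1,\dots,d\}$, with a finite action set $U_i$ at each $i\in\Sc$. An action $u\in U_i$ determines the $i^{th}$ row $q^u_i$ of a rate matrix. It also determines a reward $f(s,i,u)$, where $s$ is the delay until the reward is received. The main example is $f(s,i,u)=\delta(s)g(i,u)$ for a discount function $\delta$ with $\delta(0)=1$. The following is in force throughout.

\begin{Assumption}\label{as:f}
Each $f(\cdot,i,u)$ is $C^4$ on $[0,\infty)$, and its derivatives of orders $0,\dots,4$ are integrable.
\end{Assumption}

A \emph{control} $\pi$ assigns a probability $\pi_t(i,\cdot)$ on $U_i$ to each date $t\ge0$ and state $i$, measurably in $t$. Controls that agree for a.e.\ $t$ are identified. A control is \emph{stationary} if it does not depend on $t$, and \emph{standard} if its values are Dirac measures. Let $Q^{\pi_t}$ and $f^{\pi_t}(s)\in\R^d$ be the rate matrix and the reward vector averaged under $\pi_t$, and let $P^\pi(t,t')$ be the transition matrices generated by $Q^{\pi_t}$. Set
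\[
V^\pi(t,\tau):=\int_0^\infty P^\pi(t,t+s)f^{\pi_{t+s}}(\tau+s)\,ds,\qquad J^\pi(t):=V^\pi(t,0).
\]
The vector $J^\pi(t)$ is the payoff of the self at date $t$. For a stationary $\pi'$, let $\pi'\otimes_{t,\eps}\pi$ follow $\pi'$ on $[t,t+\eps)$ and $\pi$ elsewhere.

\begin{Definition}
A control $\pi$ is an equilibrium if, for a.e.\ $t\ge0$ and all stationary $\pi'$,
\[
\limsup_{\eps\downarrow0}\frac{J^{\pi'\otimes_{t,\eps}\pi}(t)-J^\pi(t)}{\eps}\le0\quad\text{in every component.}
\]
\end{Definition}

For stationary $\pi$, this is the relaxed equilibrium of \cite[Section 3]{BHWZ}. Differentiating $s\mapsto e^{sQ^{\pi'}}V^\pi(t+s,s)$ shows that the numerator above equals
\begin{equation}\label{eq:gain}
\int_0^\eps e^{sQ^{\pi'}}\Big[f^{\pi'}(s)-f^{\pi_{t+s}}(s)+(Q^{\pi'}-Q^{\pi_{t+s}})V^\pi(t+s,s)\Big]ds.
\end{equation}
Taking $t$ to be a Lebesgue point of $\pi$, we see that $\pi$ is an equilibrium if and only if, for a.e.\ $t$ and all $i$,
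\begin{equation}\label{eq:eq}
\supp\pi_t(i,\cdot)\subseteq\Mc(J^\pi(t),i),\qquad\text{where}\quad\Mc(y,i):=\argmax_{u\in U_i}\{f(0,i,u)+q^u_i\cdot y\}.
\end{equation}

We use the discretization of \cite[Section 5]{BHWZ}. For small $h>0$, an \emph{$h$-control} is a control that is constant on each $[nh,(n+1)h)$. Its values are
\[
V_n(k):=h\sum_{l\ge0}(\mathrm{Id}+hQ^{\pi_{nh}})\cdots(\mathrm{Id}+hQ^{\pi_{(n+l-1)h}})\,f^{\pi_{(n+l)h}}\big((k+l)h\big),\qquad n,k\ge0.
\]
Self $n$ receives $V_n(0)=hf^{\pi_{nh}}(0)+(\mathrm{Id}+hQ^{\pi_{nh}})V_{n+1}(1)$. She has no profitable deviation exactly when
\begin{equation}\label{eq:heq}
\supp\pi_{nh}(i,\cdot)\subseteq\Mc(V_{n+1}(1),i),\qquad\forall i\in\Sc.
\end{equation}
If this holds for all $n$, we call $\pi$ an \emph{$h$-equilibrium}.

We compare controls through the time they spend on each action:
\[
\dist_t(\pi,\pi'):=\max_{i,u}\max_{0\le s\le1}\bigg|\int_t^{t+s}\big(\pi_r(i,u)-\pi'_r(i,u)\big)dr\bigg|,\qquad\dist:=\sup_{t\ge0}\dist_t.
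\]
By periodic switching, every stationary control is a $\dist$-limit of standard controls. \emph{Weak} convergence of controls means weak$^*$ convergence in $L^\infty$. The set of controls is weakly sequentially compact, and $\dist_t$ is weakly continuous and Lipschitz in $t$. If $\pi^*$ is stationary and $\dist(\pi^j,\pi^*)\to0$, then arbitrary time shifts of the $\pi^j$ converge weakly to $\pi^*$.

Write $\nabla F(k):=(F(k+1)-F(k))/h$.

\begin{Lemma}\label{lm:cont}
Let $\pi^j\to\pi$ weakly.
\begin{itemize}
\item[(a)] $P^{\pi^j}\to P^\pi$ and $J^{\pi^j}\to J^\pi$ locally uniformly.
\item[(b)] Let $\pi^j$ be an $h_j$-control with values $V^j_n$, where $h_j\to0$. For fixed $k$ and $l\in\{0,1,2\}$, we have $\nabla^lV^j_n(k)-\partial_\tau^lV^\pi(nh_j,0)\to0$, uniformly for $nh_j$ in bounded sets.
\item[(c)] If, in addition, $\pi^j$ satisfies \eqref{eq:heq} for $nh_j<T_j$, where $T_j\to T\in[0,\infty]$, then $\pi$ satisfies \eqref{eq:eq} for a.e.\ $t<T$.
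\end{itemize}
\end{Lemma}

\begin{proof}
The matrices $P^{\pi^j}$ are equi-Lipschitz in their time arguments, and so are the interpolated products in the definition of $V^j_n$. By weak convergence, each locally uniform limit point solves $P(t,s)=\mathrm{Id}+\int_t^sP(t,r)Q^{\pi_r}dr$, and hence equals $P^\pi$. Assumption~\ref{as:f} now gives (a). For (b), note that $\nabla^lV^j_n(k)$ is obtained by replacing $f$ with its $l^{th}$ difference quotient. As a step function of the delay, this quotient converges in $L^1$ to $\partial_s^lf$, because $\partial_s^{l+1}f$ is integrable. For (c), write \eqref{eq:heq} as the inequalities $f^{\pi^j_{nh_j}}(0)+Q^{\pi^j_{nh_j}}V^j_{n+1}(1)\ge f^{\pi'}(0)+Q^{\pi'}V^j_{n+1}(1)$, with $\pi'$ standard and stationary. Integrate them over any compact subinterval of $[0,T)$ and use (b).
\end{proof}

\section{Chattering Equilibria in Continuous Time}\label{sec:cts}
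Fix a stationary equilibrium $\pi^*$. Write $Q:=Q^{\pi^*}$, $f^*:=f^{\pi^*}$ and $V(s):=V^{\pi^*}(0,s)$, so that
\begin{equation}\label{eq:V}
V'+QV+f^*=0.
\end{equation}
Let $R$ be the set of states at which $\pi^*$ randomizes, and let $e_1,\dots,e_d$ be the standard basis of $\R^d$.

\begin{Assumption}\label{as:pi}
The set $R$ is nonempty, and the following hold.
\begin{itemize}
\item[(i)] $Q$ has a single recurrent class, and $\supp\pi^*(i,\cdot)=\Mc(V(0),i)$ for all $i\in\Sc$.
\item[(ii)] At each $i\in R$, $\pi^*$ uses two actions $u_i^+$ and $u_i^-$, with probabilities $p_i$ and $1-p_i$.
\item[(iii)] The rows $\Delta_i:=q_i^{u_i^+}-q_i^{u_i^-}$ satisfy $\Delta_ie_j=\Delta_iQe_j=0$ for distinct $i,j\in R$.
\end{itemize}
\end{Assumption}

Condition (iii) is vacuous if $R$ is a singleton. It also holds if the chain with rate matrix $Q$ needs at least three jumps to move from one randomizing state to another.

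Let $\Delta$ be the matrix with rows $\Delta_i$, and $E$ the matrix with columns $e_i$, for $i\in R$. Vectors in $\R^R$ are multiplied componentwise, and act on matrices as diagonal matrices. Set $\phi_i(s):=f(s,i,u_i^+)-f(s,i,u_i^-)$ and
\begin{equation}\label{eq:K}
D(s):=\phi(s)+\Delta V(s),\qquad K(s):=\Delta e^{sQ}E\diag D(s).
\end{equation}
Thus $D_i(s)$ is the advantage of $u_i^+$ over $u_i^-$ as judged $s$ units of time in advance, and $D(0)=0$ by \eqref{eq:eq}. The rows of $\Delta$ sum to zero, so $\Delta e^{sQ}$ decays exponentially by (i). Hence $D$ and $K$ are integrable, together with their first four derivatives. Put $m_i:=\Delta_ie_i$ and $\tilde m_i:=\Delta_iQe_i$. By (iii), we have $K(0)=0$, $K'(0)=\diag A$ and $K''(0)=\diag B$, where
\begin{equation}\label{eq:AB}
A_i=m_iD_i'(0),\qquad B_i=m_iD_i''(0)+2\tilde m_iD_i'(0).
\end{equation}

\begin{Remark}
If $f=\delta g$ and $\bar g\in\R^d$ is the average of $g$ under $\pi^*$, then subtracting $\delta(s)D(0)=0$ gives
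\begin{equation}\label{eq:D}
D(s)=\int_0^\infty\Gamma(s,t)\,\Delta e^{tQ}\bar g\,dt,\qquad\Gamma(s,t):=\delta(s+t)-\delta(s)\delta(t).
\end{equation}
In particular, $K\equiv0$ under exponential discounting.
\end{Remark}

\subsection{Reduction to Planar Relay Systems}
Let Assumption~\ref{as:pi} hold with all $A_iB_i\neq0$, and set $\kappa_i:=B_i/A_i$. A control $\pi$ that uses only the actions of $\pi^*$ is described by
\[
v_i(t):=\pi_t(i,u_i^+)-p_i\in[-p_i,1-p_i],\qquad i\in R,
\]
and then $Q^{\pi_t}=Q+E\diag(v(t))\Delta$. For such a control, equilibrium or not, define
\begin{equation}\label{eq:w}
w_k(t):=\int_0^\infty P^\pi(t,t+s)E\big[D^{(k)}(s)v(t+s)\big]ds\quad(0\le k\le3),\qquad\omega:=\sum_{k=0}^3|w_k|,
\end{equation}
and the $\R^R$-valued functions
\begin{equation}\label{eq:coords}
\begin{aligned}
\sigma&:=\Delta w_0,&\rho&:=\Delta(Qw_0+w_1),\\
b&:=\tilde m\,\Delta w_0-m\,\Delta Qw_0,\qquad&c&:=\Delta(Q^2w_0+2Qw_1+w_2)-\kappa\rho.
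\end{aligned}
\end{equation}
A dot denotes the derivative in the date $t$, and differential relations hold a.e.

\begin{Lemma}\label{lm:normal}
Let Assumption~\ref{as:pi} hold with all $A_iB_i\ne0$.
\begin{itemize}
\item[(a)] For every $v$, we have $J^\pi=V(0)+w_0$ and
\begin{equation}\label{eq:planar}
-\dot\sigma=\rho+mv\sigma,\qquad-\dot\rho=(A+b+m\rho)v+\kappa\rho+c.
\end{equation}
Each of $\sigma,\rho,b,c,\dot b,\dot c$ is bounded by $C\omega$, and $\sup_t\omega(t)\to0$ as $\dist(\pi,\pi^*)\to0$.
\item[(b)] A control sufficiently $\dist$-close to $\pi^*$ is an equilibrium if and only if it uses only the actions of $\pi^*$ and
\begin{equation}\label{eq:relay}
v_i(t)\in\argmax_{-p_i\le x\le1-p_i}x\,\sigma_i(t)\qquad\text{for a.e.\ $t$ and all $i\in R$.}
\end{equation}
\end{itemize}
\end{Lemma}

\begin{proof}
(a) By \eqref{eq:V}, the derivative of $s\mapsto P^\pi(t,t+s)V(s)$ is
\[
P^\pi(t,t+s)\big(E[v(t+s)D(s)]-f^{\pi_{t+s}}(s)\big).
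\]
Integrating over $s\ge0$ gives $J^\pi=V(0)+w_0$. The backward equation for $P^\pi$ gives
\begin{equation}\label{eq:wdot}
-\dot w_k=E\big[v(D^{(k)}(0)+\Delta w_k)\big]+Qw_k+w_{k+1},\qquad k=0,1,2.
\end{equation}
Since $D(0)=0$, $\Delta E=\diag m$ and $\Delta QE=\diag\tilde m$, we obtain the first equation in \eqref{eq:planar}, as well as
\[
-\dot\rho=v\big(\tilde m\sigma+A+m\,\Delta w_1\big)+\Delta(Q^2w_0+2Qw_1+w_2).
\]
This is the second equation, because $\Delta w_1=\rho-\Delta Qw_0$. By \eqref{eq:wdot} and \eqref{eq:AB}, $\dot b=O(\omega)$ and $-\dot c=(B-\kappa A)v+O(\omega)=O(\omega)$. Finally, $w_k(0)$ is weakly continuous in $v$ by Lemma~\ref{lm:cont}(a), and vanishes at $v=0$. Applying this to time shifts gives the last claim.

(b) By Lemma~\ref{lm:cont}(a) and time shifts, $J^\pi$ is uniformly close to $V(0)$. By Assumption~\ref{as:pi}(i), the actions not used by $\pi^*$ thus remain strictly suboptimal. The advantage of $u^+_i$ over $u^-_i$ in \eqref{eq:eq} is $\phi_i(0)+\Delta_iJ^\pi(t)=\sigma_i(t)$.
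\end{proof}

Although $v$ may oscillate with amplitude of order one, $b$ and $c$ vary slowly. They carry all the memory and all the interaction between states. We now regard them as given Lipschitz functions, and study one component of \eqref{eq:planar}--\eqref{eq:relay}, dropping the index $i$. We call a solution \emph{$\eta$-small} if $\sigma,\rho,b,c,\dot b,\dot c$ are all bounded by $\eta$.

\begin{Lemma}\label{lm:relay}
Fix $p\in(0,1)$, $m\in\R$ and $A,\kappa\ne0$. There are $\eta_0,C>0$ such that the following hold for $\eta\le\eta_0$.
\begin{itemize}
\item[(a)] If $A>0$, every $\eta$-small solution on $[0,\infty)$ has $\sigma=\rho=0$ from some date on.
\item[(b)] If $A<0$, then along every $\eta$-small solution there is a Lipschitz function $L$ with
\begin{equation}\label{eq:L}
C^{-1}L\le\rho^2+|\sigma|\le CL,\qquad\big|\dot L+\tfrac{2\kappa}{3}L\big|\le C\eta L.
\end{equation}
If also $\kappa<0$, every $\eta$-small solution on $[0,\infty)$ has $\sigma\equiv\rho\equiv0$.
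\item[(c)] Let $A<0<\kappa$. For every $\eta$-small solution on $[0,\infty)$ with $(\sigma,\rho)\not\equiv0$, the positive zeros of $\sigma$ form a sequence $t_k\uparrow\infty$. The sign of $\sigma$ changes at each of them, and
\begin{equation}\label{eq:gaps}
C^{-1}\sqrt{L(t_k)}\le t_{k+1}-t_k\le C\sqrt{L(t_k)}.
\end{equation}
Moreover, there is $\eps_0>0$ such that, if $b,c,\dot b,\dot c$ are bounded by $\eta_0$ and $0<\eps\le\eps_0$, there is a unique solution on $[0,\infty)$ with $(\sigma,\rho)(0)=(0,\eps)$. It is $\eta_0$-small and satisfies $\rho^2+|\sigma|\le C\eps^2e^{-\kappa t/2}$.
\end{itemize}
\end{Lemma}

The proof is given in Appendix~\ref{app:relay}.

\subsection{A Necessary and Sufficient Condition}
We can now state the main result, which is proved in Appendix~\ref{app:main}.

\begin{Theorem}\label{thm:main}
Let Assumptions~\ref{as:f} and \ref{as:pi} hold, with $A_iB_i\ne0$ for all $i\in R$. Then $\pi^*$ is a $\dist$-limit of standard equilibria if and only if
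\begin{equation}\label{eq:criterion}
A_i<0\quad\text{and}\quad B_i<0,\qquad\forall i\in R.
\end{equation}
When \eqref{eq:criterion} holds, we have in addition:
\begin{itemize}
\item[(a)] There is $\nu>0$ such that, for every $\eps>0$, some standard equilibrium $\alpha$ has finitely many switches on bounded time intervals and satisfies $\dist_t(\alpha,\pi^*)\le\eps e^{-\nu t}$ for all $t\ge0$.
\item[(b)] Let $\alpha$ be any standard equilibrium with $\dist_t(\alpha,\pi^*)\to0$ as $t\to\infty$. For $t_0$ large, the number $N_i(t)$ of switches of its action at $i\in R$ during $[t_0,t]$ is finite, and
\[
\lim_{t\to\infty}\frac{\ln N_i(t)}{t}=\frac{B_i}{3A_i}.
\]
\end{itemize}
\end{Theorem}

The two signs play different roles. If $A_i<0$, the use of an action in the near future makes it less attractive now, so successive selves want to alternate. The sign of $B_i$ then decides whether the spells of this alternation must shorten or lengthen as time goes on.

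\begin{Remark}
The equilibria built in Appendix~\ref{app:main} resist longer deviations than $\pi^*$ does. At a date that is not a switching date, all maximizers in \eqref{eq:eq} are unique, so \eqref{eq:gain} is nonpositive for small $\eps$. This is the strong equilibrium property of \cite{HZ21}. Under $\pi^*$, by contrast, using $u_i^+$ at $i$ for a time $\eps$ gains $(1-p_i)D_i'(0)\eps^2/2+o(\eps^2)$, and using $u_i^-$ gains $-p_iD_i'(0)\eps^2/2+o(\eps^2)$. One of these is positive, since $A_i\ne0$.
\end{Remark}

\section{Convergence of Standard Equilibria from Discrete Time}\label{sec:discrete}
We call a stationary equilibrium \emph{isolated} if some $\dist$-neighborhood of it contains no other equilibrium, stationary or not. An isolated equilibrium that randomizes is clearly not a limit of standard equilibria in continuous time. The same property guarantees approximation from discrete time, for any number of randomizing states and actions.

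\begin{Theorem}\label{thm:isolated}
Let Assumption~\ref{as:f} hold and let $\pi^*$ be an isolated stationary equilibrium. Then there are standard $h$-equilibria $\alpha^h$ with $\dist(\alpha^h,\pi^*)\to0$ as $h\downarrow0$.
\end{Theorem}

\begin{proof}
Let $\pi^{h,N}$ equal $\pi^*$ on $[Nh,\infty)$. For $n=N-1,\dots,0$, choose its values to be Dirac measures satisfying \eqref{eq:heq}. We claim that
\begin{equation}\label{eq:claim}
\sup_N\dist(\pi^{h,N},\pi^*)\to0\qquad\text{as }h\downarrow0.
\end{equation}
Suppose not. Then there are $\eta>0$, $h_j\to0$ and $\pi^j=\pi^{h_j,N_j}$ with $\dist(\pi^j,\pi^*)>\eta$. We may take $\eta$ so small that no other equilibrium lies within distance $\eta$ of $\pi^*$. The function $t\mapsto\dist_t(\pi^j,\pi^*)$ is continuous and vanishes for $t\ge N_jh_j$, so there is a last date $t_j$ at which it equals $\eta$.

Shift $\pi^j$ by $s_j:=h_j\lfloor t_j/h_j\rfloor$. Along a subsequence, the shifted controls converge weakly to some $\pi$, and $N_jh_j-s_j\to T\in[0,\infty]$. Then $\dist_0(\pi,\pi^*)=\eta$ and $\dist_t(\pi,\pi^*)\le\eta$ for all $t$. Condition \eqref{eq:eq} holds before $T$ by Lemma~\ref{lm:cont}(c), and after $T$ because $\pi=\pi^*$ there. So $\pi$ is an equilibrium at distance $\eta$ from $\pi^*$, a contradiction.

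For fixed $h$, let $N\to\infty$ along a subsequence on which the action at each step and state is eventually constant. The values $V_{n+1}(1)$ converge by dominated convergence. The limit $\alpha^h$ is therefore a standard $h$-equilibrium, and its distance to $\pi^*$ is at most the supremum in \eqref{eq:claim}.
\end{proof}

The next result gives a test for isolation, and an obstruction to approximation. Write $\widehat K(z):=\int_0^\infty e^{-zs}K(s)\,ds$.

\begin{Theorem}\label{thm:discrete}
Let Assumptions~\ref{as:f} and \ref{as:pi} hold.
\begin{itemize}
\item[(a)] If $A_i<0<B_i$ for all $i\in R$, and $\det\widehat K(z)\ne0$ for $\re z\ge0$, then $\pi^*$ is isolated. Hence it is a $\dist$-limit of standard $h$-equilibria as $h\downarrow0$.
\item[(b)] If $A_i>0$ for some $i\in R$, then no sequence of standard $h_j$-equilibria with $h_j\to0$ converges to $\pi^*$, even weakly.
\end{itemize}
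\end{Theorem}

The proof is given in Appendix~\ref{app:discrete}.

\section{Discussion: When Can Switching Replace Randomization?}\label{sec:discussion}
In this section we take $f=\delta g$. Propositions~\ref{prop:two} and \ref{prop:three} both cover mixtures of two distinct exponentials, as well as $\delta(t)=(1+kt)^{-\gamma}$ with $k>0$ and $\gamma>1$.

\subsection{The Two-State Case}
\begin{Proposition}\label{prop:two}
Let $d=2$ and $\delta(t)=\E[e^{-\zeta t}]$, where $\zeta>0$ is a nonconstant random variable with $\E[\zeta^{-1}+\zeta^4]<\infty$. Let Assumption~\ref{as:pi} hold with $R=\{1\}$, $\Delta\ne0$ and $\bar g_1\ne\bar g_2$. Then $\pi^*$ is not a $\dist$-limit of standard equilibria. It is a $\dist$-limit of standard $h$-equilibria as $h\downarrow0$ if and only if $\bar g_1<\bar g_2$.
\end{Proposition}

\begin{proof}
Set $\Lambda:=Q_{12}+Q_{21}$, $Y:=\zeta+\Lambda$ and $\theta:=m_1^2(\bar g_1-\bar g_2)$. We have $\Delta=m_1(1,-1)$, so $\theta\ne0$, and $\Delta e^{tQ}=e^{-\Lambda t}\Delta$. By \eqref{eq:D}, $K(s)=\theta\Cov(e^{-Ys},1/Y)$. Hence
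\[
A=-\theta\Cov(Y,1/Y),\qquad B=\theta\Cov(Y^2,1/Y).
\]
Both covariances are negative, so $A$ has the sign of $\theta$ and $B$ has the opposite sign. With $y_0:=1/\E[1/Y]$,
\[
\widehat K(z)=\theta\,\E\Big[\Big(\frac1{z+Y}-\frac1{z+y_0}\Big)\Big(\frac1Y-\frac1{y_0}\Big)\Big]=\frac{\theta}{y_0(z+y_0)}\,\E\Big[\frac{(Y-y_0)^2}{Y(z+Y)}\Big].
\]
The last expectation has positive real part when $\re z\ge0$. The result follows from Theorems~\ref{thm:main} and \ref{thm:discrete}.
\end{proof}

For \cite[Example 4.1]{BHWZ}, we can make the conclusion global. There, the action $u\in[0,1]$ is the rate of leaving the current state, and
\begin{equation}\label{eq:example}
\delta(t)=\tfrac12(e^{-t}+e^{-2t}),\qquad g(1,u)=-\tfrac78\sqrt u,\qquad g(2,u)=\tfrac{19}9-\sqrt{1-u}.
\end{equation}
By strict convexity, only $0$ and $1$ can be maximizers in \eqref{eq:eq} or \eqref{eq:heq}, so we may take $U_1=U_2=\{0,1\}$. It is shown in \cite{BHWZ} that the four stationary standard controls are not equilibria. The next result, proved in Appendix~\ref{app:example}, rules out all time-dependent ones as well.

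\begin{Proposition}\label{prop:example}
Model \eqref{eq:example} has exactly one equilibrium $\pi^*$ among all controls. It is stationary, with $\pi^*(1,1)=4/11$ and $\pi^*(2,1)=1$. Standard $h$-equilibria exist for all small $h$, and every family of $h$-equilibria converges to $\pi^*$ in $\dist$ as $h\downarrow0$.
\end{Proposition}

In this example, therefore, randomization is unnecessary at every small time step and unavoidable in the limit. The probability $4/11$ is the limiting fraction of periods in which a deterministic agent would take action $1$ in state $1$.

\subsection{The Three-State Case}
\begin{Proposition}\label{prop:three}
Let $\delta>0$ be log-convex, not exponential, and $C^4$ with integrable derivatives of orders $0,\dots,4$. There are two MDPs with three states, each with a unique stationary equilibrium $\pi^*$, which randomizes, such that:
\begin{itemize}
\item[(a)] in the first, $\pi^*$ is a $\dist$-limit of standard equilibria;
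\item[(b)] in the second, $\pi^*$ is a $\dist$-limit neither of standard equilibria nor of standard $h_j$-equilibria with $h_j\to0$.
\end{itemize}
\end{Proposition}

\begin{proof}
States $2$ and $3$ have one action each and reward zero. State $3$ is absorbing, and state $2$ jumps to $1$ at rate one. At state $1$, the action $u\in\{-1,1\}$ gives the reward $-1+\eps\chi u$, a jump to $2$ at rate $1+\eps u$, and a jump to $3$ at rate $1-\eps(1+\theta)u$. Here $|\theta|$ and $\eps>0$ are small.

Let $\pi^*$ give each action probability $1/2$. Then $Q$ does not depend on $(\eps,\theta)$, $\bar g=-e_1$ and $\Delta=2\eps(\theta,1,-1-\theta)$. Thus $\Delta e^{tQ}e_1=2\eps\mu_\theta(t)$, where
\[
\mu_\theta(t):=\theta(e^{tQ})_{11}+(e^{tQ})_{21}.
\]
The choice $\chi:=\int_0^\infty\delta\mu_\theta\,dt$ makes the agent indifferent, so $\pi^*$ is an equilibrium satisfying Assumption~\ref{as:pi}. By \eqref{eq:D},
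\[
K(s)=-4\eps^2\mu_\theta(s)\int_0^\infty\Gamma(s,t)\mu_\theta(t)\,dt.
\]
Log-convexity gives $\Gamma\ge0$ and $\psi:=\partial_s\Gamma(0,\cdot)=\delta'-\delta'(0)\delta\ge0$. Neither vanishes identically, as $\delta$ is not exponential. Also $\mu_0(t)>0$ for $t>0$, $\mu_\theta(0)=\theta$ and $\mu_0'(0)=1$. With $\beta:=\int_0^\infty\psi\mu_0\,dt>0$, we obtain, for small $|\theta|$,
\[
A=-4\eps^2\theta\,(\beta+O(\theta)),\qquad B=-8\eps^2(\beta+O(\theta)),\qquad\widehat K(0)<0.
\]
So $\theta>0$ gives (a) by Theorem~\ref{thm:main}, and $\theta<0$ gives (b) by Theorems~\ref{thm:main} and \ref{thm:discrete}(b).

It remains to prove uniqueness. Fix $\theta$, and note that $D/\eps$ and $\widehat K(0)/\eps^2$ do not depend on $\eps$. For constant $v\in[-\frac12,\frac12]$, \eqref{eq:w} and dominated convergence give $\sigma=v(\widehat K(0)+o(\eps^2))$ as $\eps\downarrow0$, uniformly in $v$. For small $\eps$, every $v\ne0$ thus has $v\sigma<0$, which violates \eqref{eq:eq}.
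\end{proof}

\begin{Remark}
Theorem~\ref{thm:main} does not cover equilibria that mix three or more actions at a state, or that violate Assumption~\ref{as:pi}(iii), since the reduction to planar systems is then unavailable. Its necessity part uses the uniformity of $\dist$ in time. In discrete time, we have not settled the cases outside Theorems~\ref{thm:isolated} and \ref{thm:discrete}.
\end{Remark}

\appendix
\section{Proofs}
For an integrable matrix function $F$ on $[0,\infty)$, write $(F\star x)(t):=\int_0^\infty F(s)x(t+s)\,ds$. If $F'$ is also integrable and $x$ is bounded and continuous, then
\begin{equation}\label{eq:star}
-\tfrac{d}{dt}(F\star x)=F(0)x+F'\star x.
\end{equation}
We use two classical theorems of Wiener and Paley--Wiener; see \cite[Chapter 2, Section 4]{GLS}. Let $M$ be an invertible matrix, and let hats denote Laplace transforms.
\begin{itemize}
\item[(W1)] If $F\in L^1(\R)$ and $\det(M+\widehat F(z))\ne0$ for $\re z=0$, then $(M+\widehat F)^{-1}=M^{-1}+\widehat G$ on that line, for some $G\in L^1(\R)$.
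\item[(W2)] If $F\in L^1[0,\infty)$ and $\det(M+\widehat F(z))\ne0$ for $\re z\ge0$, then the same holds with $G\in L^1[0,\infty)$.
\end{itemize}

\subsection{Proof of Lemma~\ref{lm:relay}}\label{app:relay}
Set $\Xi:=\rho^2+|\sigma|$, and write $\simeq$ for equality up to $O(\eta\Xi)$. By \eqref{eq:relay}, $v\sigma=\max\{(1-p)\sigma,-p\sigma\}$. This function is comparable to $|\sigma|$ and Lipschitz in $t$. Its derivative is $v\dot\sigma$, because $\dot\sigma=0$ a.e.\ on $\{\sigma=0\}$. Define
\[
G:=-\big((A+b)v+c\big)\sigma\simeq-Av\sigma,\qquad W:=\tfrac12\rho^2+G.
\]
Direct differentiation using \eqref{eq:planar} gives
\begin{equation}\label{eq:three}
\begin{aligned}
-\tfrac d{dt}(\sigma\rho)&\simeq\rho^2-G,\\
-\dot W&\simeq\kappa\rho^2+mv(\rho^2+G),\\
-\tfrac d{dt}\big(\rho W+\tfrac16\rho^3\big)&\simeq Av(\rho^2+G).
\end{aligned}
\end{equation}

(a) If $A>0$, the first line gives $\frac d{dt}(\sigma\rho)\le-C^{-1}\Xi\le-C^{-1}|\sigma\rho|^{2/3}$. If $\sigma\rho$ were ever negative, it would tend to $-\infty$. So it is nonnegative, reaches zero in finite time, and stays there. From then on $\Xi=0$.

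(b) If $A<0$, then $W$ is comparable to $\Xi$. Put
\[
L:=W-\frac mA\Big(\rho W+\frac{\rho^3}6\Big)-\frac{2\kappa}3\sigma\rho.
\]
Then $L\simeq W$, and \eqref{eq:three} gives $-\dot L\simeq\kappa\rho^2-\frac{2\kappa}3(\rho^2-G)=\frac{2\kappa}3W$. This proves \eqref{eq:L}. If $\kappa<0$ and $\eta_0$ is small, then $\dot L\ge|\kappa|L/2$. Since $L$ is bounded, it vanishes identically.

(c) For $\eta_0$ small, \eqref{eq:L} gives $-\kappa L\le\dot L\le-\kappa L/2$. For a nonzero solution, $L$ is thus positive and decreasing. At a zero of $\sigma$, $|\rho|$ is comparable to $\sqrt L>0$. By \eqref{eq:planar}, the zero is then isolated and $\sigma$ changes sign.

On an interval where $\sigma\ne0$, $v$ is constant and equal to $-p$ or $1-p$. There, $\dot\rho=-Av+O(\eta)$ has a fixed sign and $C^{-1}\le|\dot\rho|\le C$. As $\rho$ is bounded, each such interval is bounded. At consecutive zeros $\rho$ has opposite signs, so $t_{k+1}-t_k$ is comparable to $|\rho(t_k)|+|\rho(t_{k+1})|$. This gives \eqref{eq:gaps}.

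Starting from $(0,\eps)$, the sign of $\rho$ at each zero determines $v$ until the next zero, and \eqref{eq:planar} is a linear equation in between. This constructs the solution and shows that it is unique. As long as it is $\eta_0$-small, we have $C^{-1}\eps^2e^{-\kappa t}\le L\le C\eps^2e^{-\kappa t/2}$. For small $\eps$, the upper bound keeps it $\eta_0$-small. The lower bound and \eqref{eq:gaps} prevent the zeros from accumulating. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\emph{Necessity.} If \eqref{eq:criterion} fails at $i$, then either $A_i>0$, or $A_i<0$ and $\kappa_i<0$. Take any equilibrium sufficiently close to $\pi^*$. By Lemmas~\ref{lm:normal} and \ref{lm:relay}, $\sigma_i=\rho_i=0$ from some date on. Then \eqref{eq:planar} gives $v_i=-c_i/(A_i+b_i)$, which lies in $(-p_i,1-p_i)$ because $b_i$ and $c_i$ are small. So the equilibrium is not standard.

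\emph{Part (b).} Apply Lemma~\ref{lm:normal} to time shifts of $\alpha$. For every $\eta>0$, the solution is $\eta$-small from some date on. As just seen, $(\sigma_i,\rho_i)$ cannot vanish identically there. By \eqref{eq:L}, $t^{-1}\ln L(t)\to-2\kappa_i/3$. By \eqref{eq:gaps}, the number of switches in $[t,t+1]$ is therefore $e^{(\kappa_i/3+o(1))t}$, which gives (b).

It remains to prove (a), which implies sufficiency. We prescribe $(b,c)$, solve the planar systems, and look for a fixed point at which their solution agrees with \eqref{eq:coords}.

\emph{Step 1: a right inverse.} Let $\Nc x:=Ax+K''\star x$. The function $\det(\diag A+\widehat{K''}(z))$ is analytic in $\re z>0$ and has a nonzero limit at infinity, so it has at most countably many zeros there. Choose $\nu\in(0,\min_i\kappa_i/4)$ such that none of them has real part $\nu$. Set
\[
\|x\|:=\operatorname*{ess\,sup}_{t\ge0}e^{\nu t}|x(t)|.
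\]
In terms of $e^{\nu t}x(t)$, the operator $\Nc$ has kernel $e^{-\nu s}K''(s)$. By (W1), the corresponding operator on the whole line has an inverse, which is $A^{-1}$ plus an $L^1$ convolution. Extend $e^{\nu t}x(t)$ to $t<0$ by its value at $0$, apply this inverse, and restrict to $t\ge0$. Since $\Nc$ only involves later dates, this defines a linear operator $\Rc$ on continuous functions of finite norm, with
\[
\Nc\Rc x=x,\qquad\|\Rc x\|\le C\|x\|.
\]
By dominated convergence, $\Rc$ preserves locally uniform convergence of $\|\cdot\|$-bounded sequences.

\emph{Step 2: linearization.} Consider any $v$ for which $I(t):=\lim_{T\to\infty}\int_t^Tv\,ds$ exists and $\|I\|\le1$. Let $w^0_k$ be given by \eqref{eq:w} with $e^{sQ}$ in place of $P^\pi(t,t+s)$. We claim that
\begin{equation}\label{eq:lin}
\|w_k^0\|\le C\|I\|,\qquad\|w_k-w_k^0\|\le C\|I\|^2,\qquad0\le k\le3.
\end{equation}
The first bound follows from $v=-\dot I$ and integration by parts. For the second, fix $t$, write $P(s):=P^\pi(t,t+s)$, and consider
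\[
\Theta(s):=P(s)-e^{sQ}=\int_0^sP(r)E\diag(v(t+r))\Delta e^{(s-r)Q}\,dr.
\]
Integration by parts gives $|\Theta(s)|\le C\|I\|e^{-\nu t}$ for all $s$. By Assumption~\ref{as:pi}(iii), $\Theta'e_j=\Theta Qe_j+m_jv_jPe_j$ for $j\in R$. Here and below, $v_j$ and $I_j$ are evaluated at $t+s$. As $\Theta(0)=0$, another integration by parts gives
\[
w_k(t)-w^0_k(t)=\sum_{j\in R}\int_0^\infty\Big(I_j\,\Theta\big(D_j^{(k+1)}e_j+D_j^{(k)}Qe_j\big)+m_jI_jv_jD_j^{(k)}Pe_j\Big)ds.
\]
The first term contributes $O(\|I\|^2e^{-2\nu t})$. So does the second, once we write $I_jv_j=-\frac12\partial_s(I_j^2)$ and integrate by parts again. This proves \eqref{eq:lin}.

For the rest of the proof, $\bar\sigma,\bar\rho,\bar b,\bar c$ denote the functions \eqref{eq:coords} computed from $v$. Replacing $w_k$ by $w_k^0$ turns $\bar\rho$ into $K'\star v=\Nc I$. It turns $\bar c$ into $(K''-\kappa K')\star v=H\star I$, where $H:=K'''-\kappa K''$; there is no boundary term because $B=\kappa A$. Hence, by \eqref{eq:lin} and Lemma~\ref{lm:normal}(a),
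\begin{equation}\label{eq:quad}
\|\bar\rho-\Nc I\|+\|\bar c-H\star I\|\le C\|I\|^2,\qquad\|\bar\sigma\|+\|\bar b\|+\|\dot{\bar b}\|+\|\dot{\bar c}\|\le C\|I\|.
\end{equation}

\emph{Step 3: a fixed point.} For a constant $C_1$ to be chosen and $\eps>0$ small, let $\Bc$ be the set of Lipschitz pairs $(b,c)$ with
\[
\|c\|\le C_1\eps,\qquad\|b\|,\ \|\dot b\|,\ \|\dot c\|\le\sqrt\eps.
\]
This set is convex, and compact in the supremum norm. Below, the constants $C$ and $C_0$ do not depend on $C_1$ or $\eps$.

Given $(b,c)\in\Bc$, let $(\sigma,\rho,v)$ solve \eqref{eq:planar}--\eqref{eq:relay} with $(\sigma_i,\rho_i)(0)=(0,\eps)$ for all $i\in R$. By Lemma~\ref{lm:relay}(c), $\|\sigma\|+\|\rho\|\le C\eps$, and $v$ defines a standard control with locally finitely many switches. In each component, set $F(\rho,b):=\int_0^\rho(A+b+mx)^{-1}dx$. Then \eqref{eq:planar} reads
\[
v=-\frac d{dt}F(\rho,b)+\partial_bF(\rho,b)\,\dot b-\frac{\kappa\rho+c}{A+b+m\rho},\qquad\text{with}\quad|F|+|\partial_bF|\le C|\rho|.
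\]
Hence $I$ exists and $\|I\|\le C(1+C_1)\eps$. Define
\[
\xi:=I-\Rc(\Nc I-\bar\rho+\rho),\qquad\Psi(b,c):=(\bar b,\ \bar c-H\star\xi),
\]
and note that $\Nc\xi=\bar\rho-\rho$. The second component of $\Psi(b,c)$ equals
\[
(\bar c-H\star I)+H\star\Rc(\Nc I-\bar\rho+\rho).
\]
By \eqref{eq:quad}, its norm is at most $C_0(\eps+(1+C_1)^2\eps^2)$. Take $C_1:=2C_0$, so that this is at most $C_1\eps$ for small $\eps$. By \eqref{eq:quad} and \eqref{eq:star}, the other three norms in the definition of $\Bc$ are $O(\eps)$ for $\Psi(b,c)$. Thus $\Psi(\Bc)\subseteq\Bc$.

To see that $\Psi$ is continuous, let $(b^j,c^j)\to(b,c)$ in $\Bc$. Along subsequences, $(\sigma^j,\rho^j)$ converges locally uniformly and $v^j$ converges weakly. Each limit solves \eqref{eq:planar}--\eqref{eq:relay} for $(b,c)$, so by uniqueness the whole sequence converges. By Lemma~\ref{lm:cont}(a), Step 1 and the uniform exponential bounds, $I^j$, $w_k^j$ and $\xi^j$ then converge uniformly. Schauder's theorem now provides a fixed point $(b,c)$ of $\Psi$.

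\emph{Step 4: verification.} At the fixed point, $\bar b=b$ and $\bar c-c=H\star\xi$. Let $y:=\bar\rho-\rho=A\xi+K''\star\xi$. By Lemma~\ref{lm:normal}(a), the barred functions satisfy \eqref{eq:planar} with the same $v$ as the unbarred ones. Subtracting gives
\[
-\dot y=mvy+\kappa y+H\star\xi.
\]
In particular, $\|y\|+\|\dot y\|\le C\|\xi\|$. On the other hand, \eqref{eq:star} shows that $\xi$ is Lipschitz and
\[
-\dot y=-A\dot\xi+B\xi+K'''\star\xi=-A\dot\xi+\kappa y+H\star\xi.
\]
Hence $-A\dot\xi=mvy$, and
\[
A\xi(t)=m\int_t^\infty vy\,ds=m\Big(I(t)y(t)+\int_t^\infty I\dot y\,ds\Big).
\]
This gives $\|\xi\|\le C\|I\|\,\|\xi\|$, so $\xi=0$ for small $\eps$. Therefore $\bar\rho=\rho$. The first equation in \eqref{eq:planar} then shows that $e^{-mI}(\bar\sigma-\sigma)$ is constant. It tends to zero, so $\bar\sigma=\sigma$.

Thus $v$ satisfies \eqref{eq:relay} with the function $\bar\sigma$ that it generates. The corresponding standard control $\alpha$ has $\dist_t(\alpha,\pi^*)\le2\|I\|e^{-\nu t}$, where $\|I\|=O(\eps)$. For small $\eps$, it is an equilibrium by Lemma~\ref{lm:normal}(b). \qed

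\subsection{Proof of Theorem~\ref{thm:discrete}}\label{app:discrete}
(a) Let $\pi$ be an equilibrium close to $\pi^*$. As all $\kappa_i<0$, Lemmas~\ref{lm:normal} and \ref{lm:relay}(b) give $\sigma\equiv\rho\equiv0$, and so $(A+b)v+c=0$. Hence $\eps:=\|v\|_{L^\infty}$ tends to zero with $\dist(\pi,\pi^*)$.

We have $\omega\le C\eps$ and $|P^\pi(t,t+s)-e^{sQ}|\le C\min\{1,\eps s\}$. With $w_k^0$ as in Step 2 above, dominated convergence gives $\sup_t|w_k-w_k^0|=o(\eps)$. It follows that, uniformly in $t$,
\[
0=(A+b)v+(c+\kappa\rho)+2\rho+\sigma=Av+(K''+2K'+K)\star v+o(\eps).
\]
The linear operator on the right has Laplace symbol $(z+1)^2\widehat K(z)$. By (W2), it has a bounded inverse on $L^\infty[0,\infty)$. So $\eps\le o(\eps)$, which forces $v=0$ when $\pi$ is close enough to $\pi^*$. The second claim follows from Theorem~\ref{thm:isolated}.

(b) Suppose that standard $h$-equilibria converge weakly to $\pi^*$ along a sequence $h\to0$. All limits below are for fixed $k$ and uniform in $nh\le3$. By Lemma~\ref{lm:cont}(b) and Assumption~\ref{as:pi}(i), only the actions of $\pi^*$ are used at these steps when $h$ is small. Write $v_n:=v(nh)$ and
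\[
Z_n(k):=\phi(kh)+\Delta V_{n+1}(k+1),\qquad G_n(k):=f^*(kh)+QV_{n+1}(k+1)+\nabla V_{n+1}(k).
\]
The recursion $V_n(k)=hf^{\pi_{nh}}(kh)+(\mathrm{Id}+hQ^{\pi_{nh}})V_{n+1}(k+1)$ becomes
\begin{equation}\label{eq:rec}
V_n(k)-V_{n+1}(k)=h\big(G_n(k)+E[v_nZ_n(k)]\big).
\end{equation}
By Lemma~\ref{lm:cont}(b) and \eqref{eq:V}, the quantities $Z_n(k)$, $G_n(k)$ and $\nabla G_n(k)$ tend to zero, while $\nabla Z_n(k)\to D'(0)$.

Set $\sigma_n:=Z_n(0)$, the advantage of $u^+$ in \eqref{eq:heq}, and $\rho_n:=\Delta G_n(1)$. From \eqref{eq:rec},
\begin{align*}
\rho_{n-1}-\rho_n&=\Delta Q(V_n-V_{n+1})(2)+\Delta\nabla(V_n-V_{n+1})(1)=hAv_n+o(h),\\
\sigma_{n-1}-\sigma_n&=h\rho_n+hmv_n\big(\sigma_n+h\nabla Z_n(0)\big).
\end{align*}
Combining the two lines,
\begin{equation}\label{eq:verlet}
\rho_{n-1}=\rho_n+hAv_n+o(h),\qquad\sigma_{n-1}=(1+hmv_n)\sigma_n+h\rho_{n-1}+o(h^2).
\end{equation}

Consider a component with $A_i>0$, and drop the index. By weak convergence, for small $h$ there is $n$ with $1\le nh\le2$, $v_n=1-p$ and $v_{n+1}=-p$. Then $\sigma_n\ge0\ge\sigma_{n+1}$, and \eqref{eq:verlet} gives $\rho_n\ge-o(h)$. Applying \eqref{eq:verlet} again yields $\rho_{n-1}\ge\frac12A(1-p)h$ and $\sigma_{n-1}>0$, so $v_{n-1}=1-p$. By backward induction, these three relations hold at every earlier step. Thus $v=1-p$ on $[0,1]$, which contradicts weak convergence. \qed

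\subsection{Proof of Proposition~\ref{prop:example}}\label{app:example}
Take any equilibrium and set $a_i(t):=\pi_t(i,1)$. For $r=1,2$, let $x_r(t)$ be the value at state $2$ minus the value at state $1$ under the discount function $e^{-rs}$. Then
\[
-\dot x_r=\tfrac{10}9+\tfrac78a_1+a_2-(r+a_1+a_2)x_r.
\]
With $y:=(x_1+x_2)/2$, condition \eqref{eq:eq} says that $a_1$ maximizes $a(y-\frac78)$ and $a_2$ maximizes $a(1-y)$ over $a\in[0,1]$. We use the following fact repeatedly. If $G$ and $\lambda\ge1$ are bounded, a bounded solution of $-\dot x=G-\lambda x$ on $[0,\infty)$ is a weighted average of the future values of $G/\lambda$.

First, this gives $x_2\ge5/9$. Whenever $y\ge1$, we therefore have
\[
-\dot y=\tfrac{10}9+(1-y)^+-(y-\tfrac78)^+-y-\tfrac12x_2\le-\tfrac16.
\]
Since $y$ is bounded, it follows that $y<1$ at all times. So $a_2\equiv1$, and then $x_1,x_2\ge19/27$.

Set $\sigma:=y-\frac78$, $\xi:=(x_1-x_2)/2$, $\xi_*:=\frac{11}{72}$ and $v:=a_1-\frac4{11}$. The equations become
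\begin{equation}\label{eq:ex}
\begin{aligned}
-\dot\sigma&=\tfrac12(\xi-\xi_*)-(\tfrac52+a_1)\sigma,\\
-\dot\xi&=\tfrac12y-(\tfrac52+a_1)\xi=\tfrac12\sigma-v\xi-\tfrac{63}{22}(\xi-\xi_*).
\end{aligned}
\end{equation}
In particular, $\xi\ge\frac17\cdot\frac{19}{27}>\frac12\xi_*$, so $|\xi-\xi_*|\le\xi$. Also $v\sigma=\max\{\frac7{11}\sigma,-\frac4{11}\sigma\}\ge\frac4{11}|\sigma|$. The bounded nonnegative function
\[
L:=v\sigma+\tfrac12\big(\xi-\xi_*-\xi_*\ln(\xi/\xi_*)\big)
\]
satisfies
\[
\dot L=(\tfrac52+a_1)v\sigma-\frac{\xi-\xi_*}{4\xi}\,\sigma+\frac{63}{44}\,\frac{(\xi-\xi_*)^2}{\xi}\ \ge\ v\sigma+\frac{(\xi-\xi_*)^2}{\xi}\ \ge\ L,
\]
where the last step uses $\ln x\ge1-1/x$. Hence $L\equiv0$. So $\sigma\equiv0$ and $\xi\equiv\xi_*$, and \eqref{eq:ex} gives $v=0$. Conversely, $(a_1,a_2)=(\frac4{11},1)$ yields $y=\frac78$, so it is an equilibrium.

Being unique, $\pi^*$ is isolated, and Theorem~\ref{thm:isolated} provides standard $h$-equilibria. Finally, take any $h_j$-equilibria with $h_j\to0$, and shift them by arbitrary multiples of $h_j$. By Lemma~\ref{lm:cont}(c), each weak limit point is an equilibrium, and hence equals $\pi^*$. As the shifts are arbitrary, the convergence holds in $\dist$. \qed

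\end{document}
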